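# A Simplex Proof of the Nearest Neighbor Error Bounds

Claude

*Autonomous unpublished manuscript*

*Abstract*—Cover and Hart proved that, for $M$ categories, the large sample probability of error $R$ of the nearest neighbor rule and the Bayes probability of error $R^*$ satisfy the tight bounds $R^*\le R\le R^*(2-MR^*/(M-1))$. They assumed independent identically distributed samples in a separable metric space, with almost every observation either an atom or a continuity point of the category densities. We give a short, self-contained proof under the same assumptions. When the categories are placed at the vertices of a regular simplex, the lower bound says that an average is at most a maximum, and the upper bound says that one square is nonnegative. The square also gives the condition for equality in the upper bound, and one family of two-point distributions attains every pair $(R^*,R)$ that the bounds allow.

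## I. Introduction

A classifier may be judged by how often it errs, or by how much it improves on a blind guess. The two scales carry the same information, but the nearest neighbor (NN) rule is easier to analyze on the second. Rescale the probability of error linearly so that a perfect rule has *score* 1 and a uniformly random guess has score 0. If $S^*$ is the Bayes score and $S$ the large sample NN score, the theorem of Cover and Hart [1] reads

$$(S^*)^2\le S\le S^*.$$

The number of categories has disappeared. What remains resembles the relation between the first two moments of a random variable in $[0,1]$, and it can be proved in the same way.

Rules of nearest neighbor type go back to Fix and Hodges [2]. The shortest derivations of the sharp $M$-category bound known to us, those of [1] and the textbooks [3], [4], share one plan. They separate the largest posterior probability from the others, minimize the sum of squares of the others, rearrange the result into a bound on the conditional risk, and average that bound by a second convexity inequality. To reach the limit in full generality, [1] also proves that the support of the distribution has probability one, proves convergence at points of the support, and makes a further probability calculation for atoms.

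Other treatments concern different statements. Devroye, Györfi, and Lugosi [5] remove the continuity assumption for two categories in Euclidean space. Cesari and Colomboni [6] weaken it for two categories in metric spaces. Kontorovich and Weiss [7] obtain $2R^*$ plus a finite sample term, under Lipschitz and dimension assumptions. Gneiting [8] gives very short proofs of the factor two for two independent draws from one distribution, but they yield neither the nearest neighbor limit nor the sharp bound.

The tools used below are old. Simplex coding is familiar in multicategory learning; see Mroueh *et al.* [9]. The form $S^*\le\sqrt S$ is, up to notation, Devijver's bound in terms of the Bayesian distance [10]. Its counterpart for a single posterior vector is the Laguerre–Samuelson inequality [11], which has a well-known proof by inner products. Our use of a countable base is borrowed from the usual proof of the topological Poincaré recurrence theorem, and is related to the support argument of [1] and [12, Lemma 23]. The passage to the limit by conditioning and dominated convergence is that of [1].

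The contribution here is a proof of the whole theorem with fewer steps. One square replaces both convexity inequalities and the algebra between them, so that no upper bound on the conditional risk is needed. One null event handles continuity points and atoms together, without reference to the support. One family of distributions replaces the two extremal constructions. No result from the references is assumed.

## II. The Nearest Neighbor Rule

The pairs $(x,\theta),(x_1,\theta_1),(x_2,\theta_2),\ldots$ are independent and identically distributed. Each consists of an observation in a separable metric space $X$, with its Borel sets, and a category in $\{1,\ldots,M\}$, where $M\ge2$.

Let $x_n'$ be the point among $x_1,\ldots,x_n$ closest to $x$, with ties going to the lowest index.¹ The NN rule estimates $\theta$ by the category $\theta_n'$ attached to $x_n'$. We write

$$R(n)=P\{\theta_n'\ne\theta\},\qquad R=\lim_{n\to\infty}R(n). \tag{1}$$

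The existence of the limit is part of the theorem.

Category $i$ has prior probability $\eta_i$ and density $f_i$ with respect to a $\sigma$-finite measure $\nu$. The distribution $\mu$ of $x$ then has density $f=\sum_i\eta_if_i$, and $f(x)>0$ with probability one. The posterior probabilities are

$$\hat\eta_i(x)=\eta_if_i(x)/f(x), \tag{2}$$

with $\hat\eta_i=\eta_i$ where $f=0$. An *atom* is a point of positive $\mu$-measure. Where $f>0$, this is the same as a point of positive $\nu$-measure.

¹ Any measurable choice among tied points that ignores the categories will do. If it uses independent randomization, condition on that as well in deriving (9). As in the definition of the risk in [1, (10)], a single neighbor is used, and no vote is taken among tied points.

## III. Bayes Procedure on the Simplex

Let $c=(M-1)/M$, the probability of error of a uniformly random guess. Let $e_1,\ldots,e_M$ be the standard basis of $\mathbb R^M$ and $u=(1/M,\ldots,1/M)$. Represent category $i$ by the vertex $v_i=(e_i-u)/\sqrt c$. Since $(e_i-u)\cdot(e_j-u)=\mathbf 1\{i=j\}-1/M$,

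$$v_i\cdot v_j=1-\frac{\mathbf 1\{i\ne j\}}{c}. \tag{3}$$

The $v_i$ are unit vectors with sum zero. For $M=2$ they amount to the labels $\pm1$.

By (3), a decision $\delta$ with probability of error $P_e$ has $E[v_\theta\cdot v_\delta]=1-P_e/c$. This number is its *score*. Put

$$m(x)=E[v_\theta\mid x]=\sum_i\hat\eta_i(x)v_i, \tag{4}$$

so that $\|m\|\le1$. Deciding $j$ at $x$ has conditional score $m(x)\cdot v_j$. The Bayes rule therefore selects a vertex $g(x)$, say the first, that maximizes this inner product. Its probability of error $R^*$ and its score $S^*$ satisfy

$$S^*=1-R^*/c=E[m(x)\cdot g(x)]. \tag{5}$$

## IV. Convergence Along Nearest Neighbors

The only fact needed about the sample is that it eventually visits any prescribed set in which $x$ falls.

*Lemma (Convergence Along Nearest Neighbors)*

In the setting of Section II, let $h:X\to\mathbb R^M$ be such that $x$ is almost surely an atom or a continuity point of $h$. Then $h(x_n')\to h(x)$ almost surely.

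*Proof:* For every Borel set $B$,

$$P\{x\in B\text{ and no }x_k\text{ lies in }B\}=\lim_{n\to\infty}\mu(B)(1-\mu(B))^n=0. \tag{6}$$

By separability, $X$ has a countable base of open sets. Add to it the singletons of the atoms, of which there are at most countably many. By (6), almost surely every set in this countable family that contains $x$ also contains some $x_k$.

On that event, every ball of positive radius about $x$ contains some $x_k$, and hence contains $x_n'$ for all $n\ge k$. If $x$ is an atom, the same is true of $\{x\}$. Thus $x_n'\to x$, with eventual equality when $x$ is an atom, and the conclusion follows. ∎

## V. Bounds on the Probability of Error

We prove the $M$-category theorem of [1] directly. Its two-category theorem is the case $M=2$.

*Theorem (Cover and Hart)*

In the setting of Section II, suppose that $x$ is almost surely an atom or a common continuity point of $f_1,\ldots,f_M$. Then the limit $R$ exists, and

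$$R^*\le R\le R^*\left(2-\frac{M}{M-1}R^*\right). \tag{7}$$

Conversely, every pair of numbers $(R^*,R)$ satisfying (7) arises from such a distribution on a two-point space.

*Remark:* Put $S=1-R/c$. Since $(1-R^*/c)^2=1-R^*(2-R^*/c)/c$, the bounds (7) are equivalent to

$$(S^*)^2\le S\le S^*. \tag{8}$$

*Proof:* Given $x,x_1,\ldots,x_n$, the index of the nearest neighbor is fixed, and $v_\theta,v_{\theta_1},\ldots,v_{\theta_n}$ are independent with means $m(x),m(x_1),\ldots,m(x_n)$. The function $m$ is continuous wherever the $f_i$ are continuous and $f>0$, so the lemma applies to it. By dominated convergence,

$$1-R(n)/c=E[v_\theta\cdot v_{\theta_n'}]=E[m(x)\cdot m(x_n')]\longrightarrow E\|m(x)\|^2. \tag{9}$$

Thus $R$ exists. Omitting the argument $x$, we have $S=E\|m\|^2$ and $S^*=E[m\cdot g]$.

An average is at most a maximum, so

$$S=E\sum_i\hat\eta_i\,(m\cdot v_i)\le E[m\cdot g]=S^*. \tag{10}$$

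Since $\|g\|=1$,

$$0\le E\|m-S^*g\|^2=S-2(S^*)^2+(S^*)^2=S-(S^*)^2. \tag{11}$$

This proves (8).

For the converse, take $a,b\in[0,1]$. Let $x=1$ with probability $b$, and $x=0$ otherwise. Given $x$, set $\theta=1$ with probability $ax$, and otherwise draw $\theta$ uniformly from all $M$ categories. The observation is almost surely an atom. Since the vertices sum to zero, $m(x)=axv_1$ and $g=v_1$, so

$$S^*=ab,\qquad S=a^2b. \tag{12}$$

A prescribed pair satisfying (8) with $S^*>0$ is obtained from $a=S/S^*$ and $b=(S^*)^2/S$. The two inequalities in (8) say precisely that $b\le1$ and $a\le1$. The only other pair is $S^*=S=0$, obtained from $a=0$. ∎

## VI. Equality and Examples

The proof also measures the slack in the upper bound. Let $q(x)=u+\sqrt c\,S^*g(x)$. This vector has entry $1-R^*$ at the Bayes category and $R^*/(M-1)$ at each of the others. Since $\hat\eta=u+\sqrt c\,m$, multiplying the identity in (11) by $c$ gives

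$$R^*\left(2-\frac{M}{M-1}R^*\right)-R=E\|\hat\eta(x)-q(x)\|^2. \tag{13}$$

Under the hypotheses of the theorem, the upper bound is therefore attained if and only if $\hat\eta(x)=q(x)$ almost surely.

This corrects a side remark of [1]. The condition for equality stated after its equation (38), that the conditional Bayes risk be almost surely constant, is necessary but is sufficient only for $M=2$. For $M\ge3$, the constant posterior $(\frac12,\frac12,0,\ldots,0)$ meets that condition and differs from $q$. With $M=3$ it gives $R=R^*=\frac12$, while the upper bound is $\frac58$. The bounds of [1] and their tightness are unaffected.

As a numerical illustration, take the triangular densities of [1], $f_1(x)=2x$ and $f_2(x)=2(1-x)$ on $[0,1]$, with equal priors. Here $m(x)=(2x-1)v_1$, so

$$S^*=E|2x-1|=\tfrac12,\qquad S=E(2x-1)^2=\tfrac13. \tag{14}$$

With $c=\frac12$ we recover $R^*=\frac14$ and $R=\frac13$. The distance to the upper bound $\frac38$ is $c\,(S-(S^*)^2)=\frac1{24}$.

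## VII. Conclusions

Under the assumptions of Cover and Hart, the large sample NN score is the mean squared length of the vector $m$, and the Bayes score is the mean component of $m$ along the unit vector $g$. Each bound then takes one line, for any number of categories. For two categories, the square in (11) is a multiple of the variance term in [1, (25)]. The simplex allows that two-category identity to hold for every $M$, and so makes a separate $M$-category argument unnecessary.
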